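# ON ROLLBACK IN REINFORCEMENT LEARNING WITH VERIFIABLE REWARDS: OPTIMAL RECOVERY FROM FEEDBACK TIMES ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In reinforcement learning with verifiable rewards (RLVR), a regression lengthens the wait for the next informative group, and repeated regressions can make the expected training cost infinite. A long wait is also evidence that a regression has occurred. We ask what this evidence is worth to a controller that can restore checkpoints but cannot observe their accuracy. For Markov signed updates and for Gaussian updates, we determine the optimal rollout cost up to constant factors. With independent centered updates of size $\sigma$, it is $\sigma^{-3/2}$ initial waiting times. With sufficiently negative Gaussian drift $\mu$, it is $|\mu|^3/\sigma^6$. Update variability and persistence, which delay ordinary training, reduce the optimal cost. Two stored checkpoints attain these rates, and the lower bounds allow arbitrary adaptive trees of checkpoints.

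## 1 INTRODUCTION

Can the delay caused by a regression be used to undo it? Group-based RLVR updates a policy when sampled solutions receive different verifier scores (Shao et al., 2024). On a hard task, the frequency of such groups rises and falls with accuracy. Anonymous (2027) shows that, in a signed-update model, this coupling can give infinite expected cost even when most updates help. Correlation between successive updates makes the problem worse. That paper also notes that waiting times contain information about the run, but it does not use them to choose which policy to train.

Suppose that training may return to any earlier checkpoint. If accuracy were visible, we would discard every harmful update. Instead, accuracy must be inferred from the same scarce events that supply the updates. Detecting a log-odds change of size $\sigma$ takes about $\sigma^{-2}$ events, so testing every update is expensive.

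It is cheaper to test updates in blocks. A block of $\ell$ centered updates moves the log-odds by about $\sigma\sqrt\ell$, and detecting that movement takes about $1/(\sigma^2\ell)$ events. The two costs balance at $\ell=1/\sigma$, which suggests progress $\sigma^{3/2}$ per event. The main difficulty is to show that nothing does better. A controller may branch many times, revisit promising checkpoints, and pool evidence across relatives. Our contributions are as follows:

- **The optimal cost under dependent signs.** We obtain matching bounds, uniformly in the drift, step size and persistence, whenever a typical run of equal signs moves the log-odds by a bounded amount. The infinite-mean regime disappears, and persistence becomes beneficial.
- **The optimal cost under harmful drift.** For Gaussian updates we identify three regimes, including a cubic law for updates that reduce log-odds on average.
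- **Speed limits for noisy tree search.** We prove an information bound and a fourth-moment bound for adaptively grown trees. Neither loses a logarithmic factor in the resulting cost.

## 2 RELATED WORK

**Feedback cost in RLVR.** The closest work is Anonymous (2027), from which we take the feedback model, the sign chain and the reciprocal-odds potential. Its Theorem 4 gives the moment threshold for a single training path. Its Theorem 17 and Appendix G.11 show that bounded changes in sampling cost cannot cross that threshold if the update process is preserved. Yue (2026) proves a reciprocal-success lower bound for on-policy recovery and avoids it by replaying stored correct solutions. We use no stored solutions and determine how the optimal cost depends on the update law.

**Restarts and noisy selection.** Restarting is a classical remedy for heavy-tailed running times (Luby et al., 1993). Resetting has also been studied in neural network training (Bae et al., 2025; Meir et al., 2025). Our controller is a block version of the noisy $(1+1)$ evolution strategy (Arnold & Beyer, 2002), and we claim no novelty for its propose-and-compare form. To our knowledge, the rates below and their optimality among all controllers are new. Corollary 6 shows that no schedule of restarts from initialization attains them.

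**Search and information.** Aldous (1992) and Pemantle (2009) study search in a branching random walk whose increments are observed exactly. Here a query returns one noisy bit about a cumulative sum. Mattingly et al. (2021) bound the speed of bacterial chemotaxis by an information rate, a principle that also underlies Theorem 4. We use the selection-bias method of Russo & Zou (2016) and Gaussian prediction identities of the kind used by Kakade et al. (2005). Electrical conductance is an established tool for inference on trees (Evans et al., 2000).

## 3 PROBLEM FORMULATION

**Checkpoints and feedback.** A checkpoint has success log-odds $\theta=\operatorname{logit}p$ and a hidden state. An *attempt* at the checkpoint costs one rollout group and yields feedback with probability $\lambda(\theta)$. Feedback creates a child with log-odds $\theta+D$. The increment $D$ and the child's hidden state are drawn afresh from a law depending only on the parent's hidden state. The parent remains available and unchanged.

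Fix a target $\theta_\star=\operatorname{logit}p_\star$. We assume that $\psi=\log\lambda$ is $C^2$ with $\psi'>0$ on $(-\infty,\theta_\star]$, and that, as $\theta\to-\infty$,

$$\psi(\theta)=\alpha\theta+O(1),\qquad \psi'(\theta)\to\alpha>0,\qquad \psi''(\theta)\to0,\qquad \psi''(\theta)\le0\ \text{eventually}. \tag{1}$$

This covers $\lambda=p^\alpha$. For $p_\star<1/2$, it also covers the mixed-group probability $1-p^K-(1-p)^K$, with $\alpha=1$.

Training starts at $\theta_0=\operatorname{logit}\varepsilon$. Throughout, $\varepsilon$ is small enough that $\theta_0+1\le\theta_\star$, $\lambda(\theta_0+1)\le1/2$, and $-(\psi')^2\le\psi''\le0$ on $(-\infty,\theta_0+1]$. These requirements do not involve the update law.

**What may the controller do?** A controller knows the model and chooses a checkpoint for each attempt, using earlier feedback indicators and private randomness. It observes neither increments nor hidden states. Let $T_\star$ be the number of attempts until a checkpoint with $p\ge p_\star$ is created, and put

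$$\mathrm{OPT}=\inf_{\text{controllers}}\mathbb E T_\star .$$

Every attempt is charged, whether it serves training or evaluation. Ordinary training always attempts the newest checkpoint.

**The update laws.** In the *sign model*, the hidden state is the latest sign $\chi\in\{-1,+1\}$, with an arbitrary sign at the root. A child keeps its parent's sign with probability $\rho$. Otherwise it draws a fresh sign, positive with probability $q$. Its increment is $\delta$ times its sign. In the *Gaussian model*, increments are independent with law $\mathcal N(\mu,\sigma^2)$.

## 4 MAIN RESULTS

We first describe the controller, then state the two cost laws, and finally give the speed limits behind their lower bounds. We write $\asymp$ for equality up to constant factors, and $x_\pm=\max\{\pm x,0\}$.

### 4.1 RACING A CHECKPOINT AGAINST ITS CONTINUATION

The *race controller* has integer parameters $\ell,k$ and keeps an incumbent, initially the root. It repeats two steps.

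1. **Propose.** Train from the incumbent through $\ell$ successive feedback events to obtain a candidate.
2. **Race.** Choose between incumbent and candidate by a fair coin at each attempt, discarding all children, until $k$ feedback events occur. Adopt the candidate if it produced more than half of them.

Only two checkpoints are stored.

**Proposition 1 (Cost of racing).** *Fix $r,M\ge1$ and $0<h\le M$. Suppose that, from every hidden state, the sums $S_j$ of $j$ successive increments satisfy*

$$\max_{j\le\ell}\mathbb Ee^{-r\alpha S_j}\le M,\qquad \mathbb P(S_\ell\ge h)\ge1/M .$$

*There are constants $C_0,C$, depending only on $r,M,\lambda,p_\star$, such that $k=\lceil C_0h^{-2}\rceil$ gives*

$$(\mathbb ET_\star^r)^{1/r}\le C\varepsilon^{-\alpha}\,\frac{\ell+h^{-2}}{h}. \tag{2}$$

The proposition does not require a positive mean increment.

### 4.2 PERSISTENCE LOWERS THE OPTIMAL COST

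For $q>1/2$, ordinary training in the sign model has finite mean cost exactly when

$$\log\frac{q+\rho(1-q)}{1-q+\rho q}>\alpha\delta \tag{3}$$

(Anonymous, 2027, Theorem 4). The left side decreases with $\rho$. Under optimal rollback, persistence has the opposite effect.

**Theorem 2 (Optimal cost for dependent signs).** *Fix $B\ge1$. Uniformly over $1/2\le q<1$, $0\le\rho<1$ and $0<\delta\le B(1-\rho)$,*

$$\mathrm{OPT}\asymp\frac{\varepsilon^{-\alpha}}{v},\qquad v=(2q-1)\delta+\min\left\{\delta,\ \frac{\delta^{3/2}}{(1-\rho)^{3/4}}\right\}. \tag{4}$$

*More precisely, every controller satisfies $\mathbb P(T_\star>c\varepsilon^{-\alpha}/v)\ge1/2$. For each $r\ge1$, a race controller whose parameters do not depend on $\varepsilon$ satisfies $(\mathbb ET_\star^r)^{1/r}\le C_r\varepsilon^{-\alpha}/v$. The constants depend only on $\lambda,p_\star,B$ and, for $C_r$, on $r$.*

For example, take $\alpha=1$, small $\delta$ and $2q-1=\delta/4$. Ordinary training has infinite mean cost at every $\rho$. The optimal cost falls from order $\varepsilon^{-1}\delta^{-3/2}$ at $\rho=0$ to order $\varepsilon^{-1}\delta^{-1}$ at $1-\rho=\delta^{2/3}$. The latter is the order obtained when every update is favorable.

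### 4.3 LEARNING FROM UPDATES THAT ARE HARMFUL ON AVERAGE

**Theorem 3 (Optimal cost for either sign of drift).** *In the Gaussian model, uniformly over $0<\sigma\le1$ and $|\mu|\le\sigma$,*

$$\mathrm{OPT}\asymp\frac{\varepsilon^{-\alpha}}{v},\qquad v=\mu_++\frac{\sigma^6}{\max\{\sigma^{3/2},\mu_-\}^3}. \tag{5}$$

*The probability and moment bounds of Theorem 2 hold with this $v$, with constants depending only on $\lambda,p_\star,r$.*

Thus there are three regimes:

| Drift | Order of $\varepsilon^\alpha\,\mathrm{OPT}$ |
|---|---|
| $\mu\ge\sigma^{3/2}$ | $1/\mu$ |
| $-\sigma^{3/2}\le\mu\le\sigma^{3/2}$ | $\sigma^{-3/2}$ |
| $\mu\le-\sigma^{3/2}$ | $(\mu_-)^3/\sigma^6$ |

Anonymous (2027, Theorem 7) shows that variability at a fixed mean update slows ordinary training. In (5), increasing $\sigma$ at fixed $\mu$ increases the speed.

### 4.4 SPEED LIMITS ON ADAPTIVE TREES

Both lower bounds reduce to a *search game* with a response function $g:\mathbb R\to(0,1)$. Node $0$ has height $S_0=0$. In round $j=1,\dots,n$, the player selects a node $\pi_j<j$ and observes $Y_j\sim\operatorname{Bernoulli}(g(S_{\pi_j}))$. Whatever the outcome, node $j$ is created as a child of $\pi_j$, at height $S_j=S_{\pi_j}+D_j$. Its increment and hidden state are generated from the parent's hidden state and an independent seed $U_j$.

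By conditioning on private randomness, we may take the player to be deterministic. Then $Y=(Y_1,\dots,Y_n)$ determines the tree.

**Theorem 4 (Information speed limit).** *Let $\operatorname{logit}g$ be $L$-Lipschitz. Suppose that, for some $\mu\ge0$ and $\sigma>0$, the sum of $k$ successive increments from any hidden state satisfies*

$$\mathbb E\exp\{t(D_1+\dots+D_k-k\mu)\}\le\exp(1+4t^2\sigma^2k)\qquad(t\in\mathbb R,\ k\ge1). \tag{6}$$

*There are $\sigma_0,C>0$, depending only on $L$, such that for $\sigma\le\sigma_0$ every player has mutual information $I(U;Y)\le C\sigma n$ and*

$$\mathbb E\max_{0\le j\le n}S_j\le n(\mu+C\sigma^{3/2})+\sqrt\sigma\,\bigl(1+\log(n+1)\bigr). \tag{7}$$

The hidden state is unrestricted, so this bound applies beyond two-state chains. Its proof must handle a player who seeks out unusually informative parts of the tree. We show that the information gained in this way is at most half the total, up to $O(\sigma n)$.

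For negative drift, total information is too coarse, since much of it concerns branches that are later discarded. The useful edges are those whose posterior mean overcomes the drift. A fourth moment controls them.

**Theorem 5 (Fourth-moment speed limit).** *Let $-\log g$ and $-\log(1-g)$ be convex with $J$-Lipschitz derivatives. In the Gaussian model, every player satisfies*

$$\sum_{j=1}^n\mathbb E\bigl(\mathbb E[D_j-\mu\mid Y]\bigr)^4\le Cn\sigma^6,\qquad \mathbb E\max_{0\le j\le n}S_j\le Cnv+\sqrt\sigma\log(n+1), \tag{8}$$

*where $v$ is given by (5) and $C$ depends only on $J$.*

### 4.5 RESTARTS AND EXACT EVALUATION

**Corollary 6 (Four levels of control).** *Take independent signs with $\delta\le1$ and $0<2q-1\le\tanh(\alpha\delta/2)$. By (3), this is their entire infinite-mean regime with positive drift. The best expected costs are:*

| Controller | Expected cost |
|---|---|
| Ordinary training | $\infty$ |
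| May attempt only the newest checkpoint or the root, even with accuracies revealed | at least $c\,\varepsilon^{-\alpha}\delta^{-2}$ |
| May attempt any checkpoint, observing only feedback | $\asymp\varepsilon^{-\alpha}\delta^{-3/2}$ |
| May attempt any checkpoint, with accuracies revealed | $\asymp\varepsilon^{-\alpha}\delta^{-1}$ |

## 5 CONCLUSION

Feedback times carry enough information to remove the infinite-mean regime and to turn update noise into progress. We determined how much progress they permit and showed that two checkpoints attain it up to constants. The results concern scalar update models in which inactive attempts leave the policy fixed. They do not cover controllers that infer progress from parameters or gradients, and we report no language-model experiments. Sharp constants, and the cubic lower bound for non-Gaussian updates, remain open.

---

# APPENDIX

## A NOTATION AND TOOLS

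Constants $c,C$ may change between lines, with the dependence stated in the result being proved. The *height* of a checkpoint is $\theta-\theta_0$. By (1), $\lambda(\theta)\asymp e^{\alpha\theta}$ and $\psi'\asymp1$ on $(-\infty,\theta_\star]$. We use three standard inequalities.

**(T1) Donsker–Varadhan inequality.** If $Y$ takes finitely many values and $G\ge0$, then
$$\mathbb EG(U,Y)\le I(U;Y)+\max_y\log\mathbb Ee^{G(U,y)}.$$

**(T2) Brascamp & Lieb (1976).** If $X$ has density proportional to $e^{-H}$ and $H(x)-|x|^2/(2\sigma^2)$ is convex, then $\operatorname{Cov}X\preceq\sigma^2\mathrm{Id}$. Applying this to every linear tilt gives $\mathbb Ee^{\langle y,X-\mathbb EX\rangle}\le e^{\sigma^2|y|^2/2}$.

**(T3) Martingale Rosenthal inequality (Burkholder, 1973).** For martingale differences $\Delta_k$ with filtration $\mathcal G_k$,
$$\mathbb E\Bigl(\sum_k\Delta_k\Bigr)^4\le C\,\mathbb E\Bigl(\sum_k\mathbb E[\Delta_k^2\mid\mathcal G_{k-1}]\Bigr)^2+C\sum_k\mathbb E\Delta_k^4 .$$

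**The sign model satisfies (6).** In that model we write
$$\tau=(1-\rho)^{-1},\qquad\mu=(2q-1)\delta,\qquad\sigma=\delta\sqrt\tau,$$
so that $v=\mu+\min\{\delta,\sigma^{3/2}\}$. Along a path, put $\zeta_i=\chi_i-\mathbb E[\chi_i\mid\chi_{i-1}]$. These martingale differences satisfy $|\zeta_i|\le2$. Their conditional variances are at most $\mathbb E[(\chi_i-\chi_{i-1})^2\mid\chi_{i-1}]\le4/\tau$. The centered sum of $k$ increments is

$$W_k=\delta\tau\sum_{i\le k}\zeta_i+\delta\tau\rho(\chi_0-\chi_k).$$

If $|t|\delta\tau\le1/2$, then (6) follows from $e^x\le1+x+x^2$ on $[-1,1]$. Otherwise, $tW_k\le2|t|\delta k\le4t^2\sigma^2k$.

For any process satisfying (6), take $t=Z/(4\sigma\sqrt k)$ with $Z$ an independent standard normal variable. Averaging over $Z$, and then applying Jensen's inequality, gives

$$\mathbb E\exp\frac{W_k^2}{32\sigma^2k}\le e\,\mathbb Ee^{Z^2/4}<4,\qquad\mathbb EW_k^2\le45\sigma^2k. \tag{9}$$

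## B THE RACE CONTROLLER

### B.1 PROOF OF PROPOSITION 1

Let $V_i=e^{-\alpha\theta}$ for the incumbent after $i$ rounds, with $V_i=0$ if the target has already been reached. Condition on the full state at the start of a round with $V_i>0$. Draw the $\ell$ proposal increments in advance and call their sum $\Delta$.

If the proposal reaches the target, then $V_{i+1}=0$. Otherwise both contestants lie below $\theta_\star$. Each race event then comes from the candidate independently, with log-odds $\psi(\theta+\Delta)-\psi(\theta)$. This favors the better contestant by a probability margin of at least $c\min\{|\Delta|,1\}$. By Hoeffding's inequality, a completed race selects the worse one with probability at most $e^{-ck\min\{\Delta^2,1\}}$. Hence

$$\mathbb E(V_{i+1}/V_i)^r\le\mathbb E\min\{1,e^{-r\alpha\Delta}\}+\mathbb E\bigl[|e^{-r\alpha\Delta}-1|\,e^{-ck\min\{\Delta^2,1\}}\bigr].$$

The first term is at most $1-(1-e^{-r\alpha h})/M\le1-2c_1h$, for some $c_1>0$. In the second term, $|\Delta|\le1$ contributes at most $C\sup_{x\ge0}xe^{-ckx^2}\le C/\sqrt k$. The remainder contributes at most $(1+M)e^{-ck}\le C/\sqrt k$. For large $C_0$, the second term is therefore at most $c_1h$, and

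$$\|V_i\|_r\le V_0(1-c_1h)^{i/r}.$$

A geometric variable of rate $\lambda$ has $L^r$ norm at most $C/\lambda$. Each proposal wait before activation thus has conditional norm at most $CM^{1/r}V_i$. Each race wait has rate at least $\lambda(\theta)/2$, hence conditional norm at most $CV_i$. Minkowski's inequality gives

$$\|T_\star\|_r\le C(\ell+k)\sum_{i\ge0}\|V_i\|_r\le C(\ell+k)\varepsilon^{-\alpha}/h.\qquad\square$$

### B.2 THE UPPER BOUND IN THEOREM 2

Take $\ell=\lceil4096\max\{\tau,1/\sigma\}\rceil$. Since $\delta\tau\le B$ and $\delta\le\sigma$, we have $\ell\delta\le C$. This bounds the exponential moments in Proposition 1.

Couple the chain to one with $q=1/2$, using the same initial sign and refresh times, so that its signs are never smaller. The fair chain has sum
$$\delta\Bigl(\chi_0L_0+\sum_{i=1}^R\omega_iL_i\Bigr).$$
Here $R$ counts refreshes, the $L_i$ are segment lengths, and the $\omega_i$ are independent fair signs.

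By Markov's inequality, with probability at least $1/2$ we have both $L_0\le4\tau$ and $R\le4\ell/\tau$. On this event,
$$\sum_{i\ge1}L_i^2\ge(\ell/2)^2/R\ge\ell\tau/16.$$
Conditional on the refresh times, the Paley–Zygmund inequality and symmetry give $\sum_i\omega_iL_i\ge\sqrt{\ell\tau}/8$ with probability at least $3/32$. Since $4\tau\le\sqrt{\ell\tau}/16$,

$$\mathbb P(S_\ell\ge\sigma\sqrt\ell/16)\ge3/64.$$

If $\ell\mu\ge20\sigma\sqrt\ell$, then (9) and Chebyshev's inequality also give $\mathbb P(S_\ell\ge\ell\mu/2)\ge1/2$. In either case Proposition 1 applies with $h=(\ell\mu+\sigma\sqrt\ell)/336\le C$.

Because $\ell\ge1/\sigma$, we have $h^{-2}\le C\ell$. The bound (2) is at most $C\varepsilon^{-\alpha}/(\mu+\sigma/\sqrt\ell)$, and $\sigma/\sqrt\ell\asymp\min\{\delta,\sigma^{3/2}\}$. $\square$

### B.3 THE UPPER BOUND IN THEOREM 3

Put
$$a=\max\{\sigma^{3/2},\mu_-\}\le\sigma,\qquad\ell=\lceil\sigma^2/a^2\rceil,\qquad h=\ell\mu_++\sigma\sqrt\ell.$$
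Then $\ell\le2\sigma^2/a^2\le2/\sigma$. Thus $\ell|\mu|$ and $\ell\sigma^2$ are at most $2$, which bounds $h$ and the required exponential moments. For a standard normal $Z$,

$$\mathbb P(S_\ell\ge h)=\mathbb P(Z\ge1+\mu_-\sqrt\ell/\sigma)\ge\mathbb P(Z\ge1+\sqrt2).$$

Since $a^4\ge\sigma^6$ and $h\ge\sigma^2/a$, we have $\ell+h^{-2}\le3a^2/\sigma^4$. If $\mu\le0$, this gives $(\ell+h^{-2})/h\le3a^3/\sigma^6$. If $\mu>0$, then $a=\sigma^{3/2}$ and $h\ge\mu/\sigma+\sqrt\sigma$, so the ratio is at most $3/(\mu+\sigma^{3/2})$. Both bounds equal $3/v$. $\square$

## C REDUCTION TO THE SEARCH GAME

We deduce the lower bounds in Theorems 2 and 3 from Theorems 4 and 5.

**The response function.** Let $\lambda_1=2\lambda(\theta_0+1)\le1$ and $\beta=\psi'(\theta_0+1)$. Define

$$g(x)=\begin{cases}\lambda(\theta_0+x)/\lambda_1,&x\le1,\\ 1-\tfrac12e^{-\beta(x-1)},&x>1.\end{cases}$$

This function is $C^1$. For $x<1$, we have $g\le1/2$, $g'=g\psi'$ and $0\le g''\le g(\psi')^2$. Hence
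$$-(\log g)''=-\psi'',\qquad-(\log(1-g))''=\frac{g''}{1-g}+\frac{(g')^2}{(1-g)^2}$$
are nonnegative and bounded. For $x>1$, the function $\log(1-g)$ is linear, while $g\ge1/2$ is concave with bounded derivatives. The same conclusion follows there. On both sides, $(\operatorname{logit}g)'\le2\sup\psi'$. Thus $g$ satisfies the hypotheses of Theorems 4 and 5, with $L,J$ independent of $\varepsilon$.

**Simulation.** Given a controller, declare each attempt a *tick* independently with probability $\lambda_1$. At a tick, play one round of the game at the requested checkpoint. If the response is $1$, report feedback and give the new child to the controller. At all other attempts, report no feedback.

This reproduces training exactly until a checkpoint of height at least $1$ is created, which happens no later than $T_\star$. Two applications of Markov's inequality give

$$\mathbb P(T_\star\le b)\le\mathbb E\max_{0\le j\le n}S_j+\frac{b\lambda_1}{n+1}. \tag{10}$$

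**Choice of horizon.** Take $n=\lfloor c_2/v\rfloor$, with $c_2\le1$ a small constant. We claim that the first term in (10) is at most $1/4$. Decrease $\sigma_0\le1$ so that $\sqrt\sigma(1+\log(1+\sigma^{-3}))\le1/8$ for $\sigma\le\sigma_0$.

In the sign model, if $\sigma>\sigma_0$ or $\sigma^{3/2}\ge\delta$, then $v\ge c\delta$, and $\max_jS_j\le n\delta$ suffices. Otherwise $v=\mu+\sigma^{3/2}\ge\sigma^3$, and (7) bounds the term by $Cc_2+1/8$.

In the Gaussian model, $v\ge\sigma^3$. For $\sigma\le\sigma_0$, use (8) in the same way. For $\sigma>\sigma_0$, use $\mathbb E\max_jS_j\le n\mathbb E|D|\le2c_2/\sigma_0^3$.

This proves the claim. With $b=(n+1)/(4\lambda_1)\ge c\varepsilon^{-\alpha}/v$, equation (10) gives $\mathbb P(T_\star>b)\ge1/2$. $\square$

**Observing individual verdicts.** For binary groups of size $K$, suppose the controller also sees all $K$ verdicts, with the update law unchanged. One group can be simulated by $K$ attempts in the model with $\lambda=p$, since a mixed group contains a success that supplies the child. The lower bounds therefore persist for small $\varepsilon$, with constants depending on $K$.

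## D THE INFORMATION SPEED LIMIT

We prove Theorem 4. Write $|j|$ for the depth of node $j$, and put $W_j=S_j-\mu|j|$ and $I=I(U;Y)\le n\log2$. Let $s=\Lambda\sigma$, where $\Lambda\ge1$ will be chosen below, and assume $s\le1$. Define the roughness of the heights by

$$\Phi=\min_{f:\,f_0=0}\ \sum_{j=1}^n\left[(W_j-f_j)^2+\frac{(f_j-f_{\pi_j})^2}{s^2}\right].$$

We first bound information by roughness, and then bound roughness by information.

### D.1 INFORMATION IS BOUNDED BY ROUGHNESS

**Lemma 7.** *We have $I\le C_1(sn+\mathbb E\Phi)$, where $C_1\ge1$ depends only on $L$.*

*Proof.* Introduce $Z_j=W_j+N_j$, where the $N_j$ are independent standard normal variables, independent of $(U,Y)$. The player does not see them.

On a fixed tree, consider a reference field $\xi$ with $\xi_0=0$ and independent $\mathcal N(0,s^2)$ edge increments. Observe it as $\xi_j+N_j$. Let $\nu_j$ be the conditional variance of $\xi_j$ given the observations before $j$, with $\nu_0=0$. Retaining only observations through index $\pi_j$ shows that
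$$\nu_j\le s^2+\frac{\nu_{\pi_j}}{1+\nu_{\pi_j}}.$$
Since $s\le1$, induction gives $\nu_j\le2s$.

The corresponding conditional mean is a linear function of the earlier observations, with coefficients determined by $\pi_1,\dots,\pi_j$. Apply this function to $Z_{<j}$ and call the result $\widehat W_j$.

Write $Z-\widehat W=\Gamma Z$, with $\Gamma$ unit lower triangular, and let $\Sigma=\operatorname{Cov}(\xi_1,\dots,\xi_n)$. Orthogonality of the reference innovations gives
$$(\mathrm{Id}+\Sigma)^{-1}=\Gamma^\top\operatorname{diag}(1+\nu_j)^{-1}\Gamma.$$
Completing the square gives $\Phi=W^\top(\mathrm{Id}+\Sigma)^{-1}W$. Hence $|\Gamma W|^2\le3\Phi$.

Now $W-\widehat W=\Gamma W+(\Gamma-\mathrm{Id})N$. The same decomposition in the reference model shows that coordinate $j$ of the noise term has variance at most $\nu_j$. Conditioning on $(U,Y)$ and averaging over $N$ yields

$$\sum_j\mathbb E(W_j-\widehat W_j)^2\le3\,\mathbb E\Phi+2sn. \tag{11}$$

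Order the data as $Y_1,Z_1,Y_2,Z_2,\dots$. Compare their law given $U$ with the law that successively draws
$$Y_j\sim\operatorname{Bernoulli}\bigl(g(\widehat W_j+\mu|\pi_j|)\bigr),\qquad Z_j\sim\mathcal N(\widehat W_j,1).$$
This second law does not involve $U$, so the expected relative entropy bounds $I(U;Y,Z)\ge I$. The relative entropy of two Bernoulli laws is at most one eighth of their squared log-odds difference. The chain rule therefore gives

$$I\le\sum_j\mathbb E\left[\frac{L^2}8(W_{\pi_j}-\widehat W_j)^2+\frac12(W_j-\widehat W_j)^2\right].$$

Each seed is fresh, so (9) gives $\mathbb E(W_j-W_{\pi_j})^2\le45\sigma^2\le45s$. Combining this with (11) proves the lemma. $\square$

### D.2 ROUGHNESS ON A FIXED TREE

**Lemma 8.** *On every deterministic tree with $n$ edges, $\log\mathbb E\exp(\Lambda^2\Phi/544)\le2sn$.*

*Proof.* Let $d=\lceil1/s\rceil\le2/s$. Process the nonroot nodes from the leaves upward. Whenever a node's remaining subtree has at least $d$ nodes, mark the node and remove that subtree. There are at most $sn$ marks. Call the root, the marks and their lowest common ancestors *anchors*. The anchors are closed under taking lowest common ancestors, and at most $2sn$ of them differ from the root.

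Partition the edges into *pieces* by joining edges that meet at a non-anchor. Each piece has a top anchor. It has at most one further anchor, its bottom, because two would have a non-anchor as their lowest common ancestor. Its non-anchor nodes form a connected unmarked set, so the piece has at most $d$ edges.

Set $f=W$ at anchors. In a piece with a bottom, interpolate $f$ linearly along the path from top to bottom, and keep it constant on branches off that path. In a piece without a bottom, keep $f$ constant.

Consider a piece with $k$ edges and top $x$. If it has a bottom $y$ at distance $k'$, put $\Delta=W_y-W_x$. The piece contributes to the objective defining $\Phi$ at most

$$2\sum_j(W_j-W_x)^2+2k\Delta^2+\frac{\Delta^2}{s^2k'}\le2\sum_j(W_j-W_x)^2+\frac{9\Delta^2}{s^2k'}.$$

The sum runs over its $k$ nodes other than $x$, and we used $kk'\le4/s^2$. Without a bottom, the terms involving $\Delta$ are absent.

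By (9), the right side has the form $\sum_iw_iR_i$, with $\mathbb Ee^{R_i}\le4$ conditional on the hidden state at $x$. The deterministic weights are nonnegative and have total

$$w\le\frac{128sk+288\cdot\mathbf 1\{\text{the piece has a bottom}\}}{\Lambda^2}\le\frac{544}{\Lambda^2}.$$

Put $\eta=\Lambda^2/544$. Since $\eta w\le1$, Hölder's inequality bounds the conditional expectation of $\exp(\eta\sum_iw_iR_i)$ by $4^{\eta w}$.

Distinct pieces use disjoint seeds, so we may apply this bound successively from the root downward. The total weight over all pieces is at most $(128+576)sn/\Lambda^2$. Therefore
$$\log\mathbb Ee^{\eta\Phi}\le\frac{704}{544}\,sn\log4\le2sn.\qquad\square$$

### D.3 CLOSING THE BOUND

Choose $\Lambda^2=1088C_1$ and $\sigma_0=1/\Lambda$. Fixing a transcript fixes the tree, so (T1) and Lemma 8 give $2C_1\mathbb E\Phi\le I+2sn$. Lemma 7 then gives

$$I\le C_1sn+\tfrac12I+sn.$$

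Since $I$ is finite, $I\le C\sigma n$.

Finally, apply (T1) to $G=\log\sum_{j=0}^ne^{W_j/\sqrt\sigma}$. On a fixed tree, (6) gives $\mathbb Ee^G\le(n+1)e^{1+4\sigma n}$. Hence

$$\mathbb E\max_jW_j\le\sqrt\sigma\,\bigl(I+1+4\sigma n+\log(n+1)\bigr).$$

Together with $S_j\le W_j+\mu n$, this proves (7). $\square$

## E THE FOURTH-MOMENT SPEED LIMIT

We prove Theorem 5. Put
$$X_j=D_j-\mu,\qquad\mathcal F_t=\sigma(Y_1,\dots,Y_t),\qquad m_j(t)=\mathbb E[X_j\mid\mathcal F_t].$$
The prior law of $X$ is $\mathcal N(0,\sigma^2\mathrm{Id})$. Given $\mathcal F_t$, its density is proportional to $e^{-H_t}$, where

$$H_t(x)=\frac{|x|^2}{2\sigma^2}+\sum_{i\le t}\varphi_{Y_i}(S_{\pi_i}(x)),\qquad\varphi_1=-\log g,\quad\varphi_0=-\log(1-g).$$

Each height is affine in $x$, so (T2) applies to this posterior.

### E.1 A CONDUCTANCE BUDGET

For $j\ge1$, define recursively from the leaves

$$\gamma_j(t)=\sum_{i\le t:\ \pi_i=j}\bigl(J+\kappa_i(t)\bigr),\qquad\kappa_j(t)=\frac{\gamma_j(t)}{1+\sigma^2\gamma_j(t)},\qquad Q_j(t)=\sigma^4\kappa_j(t).$$

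Empty sums are zero. These are effective conductances when each edge has resistance $\sigma^2$ and each observation connects its node to ground with conductance $J$.

The quantity $Q_j(t)$ starts at zero, is nondecreasing in $t$, and is at most $\sigma^2$. It is $\mathcal F_{t-1}$-measurable, because it depends only on $\pi_1,\dots,\pi_t$.

At time $n$, summing the recursion gives $\sum_j(\gamma_j-\kappa_j)\le Jn$. Also, $\gamma_j-\kappa_j=\sigma^2\gamma_j\kappa_j\ge\sigma^2\kappa_j^2$. Thus, for every transcript,

$$\sum_{j=1}^nQ_j(n)^2\le Jn\sigma^6. \tag{12}$$

### E.2 CONDUCTANCE LIMITS POSTERIOR CONCENTRATION

**Lemma 9.** *For all $j,t$ and $y\in\mathbb R$,*

$$e^{y^2(\sigma^2-Q_j(t))/2}\le\mathbb E\bigl[e^{y(X_j-m_j(t))}\mid\mathcal F_t\bigr]\le e^{y^2\sigma^2/2}. \tag{13}$$

*Proof.* The upper bound is (T2). If $j>t$, then $X_j$ is independent of $\mathcal F_t$ and both bounds are equalities. Suppose $j\le t$, and work with the tree at time $t$.

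Set $z_j=1$. For proper descendants $i$ of $j$, set $z_i=z_{\pi_i}/(1+\sigma^2\gamma_i)$, and set $z_i=0$ elsewhere. Put $u_i=z_i-z_{\pi_i}$ for $1\le i\le t$ and $u_i=0$ for $i>t$. Adding $u$ to $x$ raises each existing height $S_i$ by $z_i$. For a proper descendant $i$,
$$u_i^2/\sigma^2+\gamma_iz_i^2=\kappa_iz_{\pi_i}^2.$$
Induction from the leaves therefore gives

$$|u|^2/\sigma^2+J\sum_{i\le t}z_{\pi_i}^2=\sigma^{-2}+\gamma_j.$$

Consequently, for $b\in\mathbb R$,
$$H_t(x+bu)-H_t(x)\le b\langle u,\nabla H_t(x)\rangle+\tfrac12b^2(\sigma^{-2}+\gamma_j).$$

Integration by parts shows that $\nabla H_t(X)$ has posterior mean zero. Translating the posterior integral by $bu$ and applying Jensen's inequality, we obtain

$$\begin{aligned}\mathbb E[e^{y(X_j-m_j(t))}\mid\mathcal F_t]&=\mathbb E\bigl[e^{y(X_j+b-m_j(t))-H_t(X+bu)+H_t(X)}\mid\mathcal F_t\bigr]\\&\ge\exp\{yb-\tfrac12b^2(\sigma^{-2}+\gamma_j)\}.\end{aligned}$$

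Optimize over $b$ and use $(\sigma^{-2}+\gamma_j)^{-1}=\sigma^2-Q_j(t)$. $\square$

### E.3 FOURTH MOMENTS

Fix $j$. For $k\ge0$, put $b_k=2^k\sigma^3$ and
$$t_k=\max\{t\le n:Q_j(t)\le b_k\},\qquad t_{-1}=0.$$
These are stopping times because $Q_j$ is predictable and nondecreasing. They equal $n$ once $b_k\ge\sigma^2$. Thus $m_j(n)$ is a finite sum of the martingale differences $\Delta_k=m_j(t_k)-m_j(t_{k-1})$.

Apply the lower bound in (13) at $t_k$, take conditional expectations, and apply the upper bound at $t_{k-1}$. This gives

$$\mathbb E[e^{y\Delta_k}\mid\mathcal F_{t_{k-1}}]\le e^{y^2b_k/2}.$$

Moreover, $\Delta_k$ vanishes outside $A_k=\{t_{k-1}<n\}\in\mathcal F_{t_{k-1}}$. Its conditional second and fourth moments are therefore at most $b_k\mathbf 1_{A_k}$ and $Cb_k^2\mathbf 1_{A_k}$.

For $k\ge1$, we have $A_k=\{Q_j(n)>b_{k-1}\}$, so $\sum_kb_k\mathbf 1_{A_k}\le\sigma^3+4Q_j(n)$. By (T3),

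$$\mathbb Em_j(n)^4\le C\bigl(\sigma^6+\mathbb EQ_j(n)^2\bigr).$$

Summing over $j$ and using (12) proves the first inequality in (8).

### E.4 THE HIGHEST NODE

Let $a=\max\{\sigma^{3/2},\mu_-\}$ and $m_i=m_i(n)$. Note that $0\le\mu+a\le v$. Write $i\preceq j$ for the nonroot nodes on the path to $j$. Then

$$S_j=\sum_{i\preceq j}(\mu+a/2+m_i)+R_j,\qquad R_j=\sum_{i\preceq j}(X_i-m_i-a/2).$$

Each summand in the first sum is at most
$$\mu+a+(m_i-a/2)_+\le v+8m_i^4/a^3.$$
The expected maximum of that sum is therefore at most $nv+Cn\sigma^6/a^3\le Cnv$.

By (T2), $\mathbb E[e^{aR_j/\sigma^2}\mid\mathcal F_n]\le1$ for each $j$. Jensen's inequality gives

$$\mathbb E\max_jR_j\le\frac{\sigma^2}{a}\log(n+1)\le\sqrt\sigma\log(n+1).$$

This proves the second inequality in (8). $\square$

## F RESTARTS AND EXACT EVALUATION

We prove Corollary 6. Its hypothesis gives $0<\mu\le\alpha\delta^2/2$. The first row follows from (3), and the third from Theorem 2.

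For the second row, let $x$ be the height of the newest checkpoint. While $x<1$,
$$\mathbb E(x+D)_+^2\le\mathbb E(x_++D)^2\le x_+^2+(1+\alpha)\delta^2.$$
A child of the root has squared positive height at most $\delta^2$. Before height $1$ is reached, either permitted attempt yields feedback with probability at most $\lambda(\theta_0+1)$. Each attempt therefore increases the conditional mean of $x_+^2$ by at most $C\varepsilon^\alpha\delta^2$. Optional stopping gives $1\le C\varepsilon^\alpha\delta^2\,\mathbb ET_\star$.

For the last row, reaching height $1$ requires at least $1/\delta$ feedback events, each arriving with probability at most $\lambda(\theta_0+1)$ per attempt. This gives the lower bound. Conversely, discarding every unfavorable child has expected cost

$$\sum_{j\ge0:\ \theta_0+j\delta<\theta_\star}\frac1{q\,\lambda(\theta_0+j\delta)}\le\frac{C\varepsilon^{-\alpha}}{\delta}.\qquad\square$$
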